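\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title[A Short Proof for Geometric Coarse Models]{Multilevel Optimization: A Short Convergence Proof for Geometric Coarse Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of sufficient decrease and linear convergence for two level optimization with Nash's coarse model, the main result of Vanmaele, Elshiaty and Petra. A single comparison of model values replaces their four coarse-level estimates. It does not use the coarse optimality condition, so one gradient step on the coarse grid may replace the exact solve. The original statement needs corrections, as a quadratic example shows. Our dependence on the coarse condition number improves on what the original argument yields and is optimal up to a factor of four.
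\end{abstract}

\maketitle

\section{Introduction}

This note concerns the problem
\begin{equation}
\min_{y\in\R^n} f(y),
\end{equation}
where $f$ is $m_f$-strongly convex with $M_f$-Lipschitz gradient, and a cheaper discretization $g$ with constants $m_g,M_g$ is available. Nash's method \cite{Nash} obtains search directions for $f$ by minimizing a linear perturbation of $g$, the \emph{coarse model}.

The main theorem of Vanmaele, Elshiaty and Petra \cite[Theorem 3.6]{VEP} states that every step of the two level method satisfies
\begin{equation}\label{eq:goal}
f(y_k)-f(y_{k+1})\ge\min\Big\{\Lambda_f,\ \frac{\rho_1\beta\kappa^2}{M_f\omega^2}\,\theta\Big\}\|\nabla f(y_k)\|_*^2
\end{equation}
with $\theta=m_g^3/M_g^2$. The remaining constants belong to the algorithm and are recalled below. A linear rate follows. Their proof combines an Armijo step size bound with four estimates: a bound on the slope of the correction, quadratic growth at the coarse minimizer, and a lower and an upper bound on the distance to that minimizer. The last three rely on an exact coarse solve.

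We instead compare the model value at the computed point with its value after one gradient step. The resulting inequality takes one line and replaces all four estimates. The length of the correction then cancels and never has to be estimated.

This proves \eqref{eq:goal} with $\theta=m_g/M_g$, subject to two conditions that are used tacitly in \cite{VEP}: the initial step size must not be too small, and the coarse points must lie where $m_g,M_g$ are valid. Neither condition can be dropped. The printed value $m_g^3/M_g^2$ is false in general, and the argument in \cite{VEP} actually yields $m_g^4/(4M_g^4)$. Our value always exceeds the latter. It also implies the printed one when $m_g^2\le M_g$, in particular in the regime $m_g<1<M_g$ singled out in \cite{VEP}.

\head{Related work.}
Wen and Goldfarb \cite{WG} analyze line search multigrid methods and bound the slope of a correction by the decrease of the coarse model. As noted in \cite{HKP}, their step size estimates involve the number of iterations taken. The same slope bound appears in the Bregman \cite{EP} and Riemannian \cite{EPPSV} settings. The linear rate in \cite{EP} comes from a fine step after each correction. Closest to our argument are \cite[Lemma 3.1]{HKP}, which treats an exactly solved quadratic model through its Newton decrement, and \cite[Lemma 4.4]{CHW}, which bounds the slope through the coarse optimality equation. One gradient step per subspace also suffices in the scheme of \cite{CHW}.

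Our tools are classical. Comparison with a gradient step is the Cauchy point idea of trust region methods \cite[Chapter 4]{NW}, and related estimates for inexactly solved quadratic models appear in \cite{LW}. The step size bound is standard (see \cite{WG}), and the passage to a linear rate is Polyak's \cite{Polyak}.

\head{Contribution and organization.}
Section \ref{sec:ml} recalls the method and proves the key inequality, Lemma \ref{lem:key}. Section \ref{sec:rate} deduces sufficient decrease and the linear rate, with two short computations placed in the Appendix. No result from the literature is needed. Section \ref{sec:ex}, which is not part of the convergence proof, justifies the corrections and determines exactly when the printed constant is valid for Euclidean norms.

\head{Basic notation.}
Each space carries an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For a differentiable function $h$, put $\cL_h(v)=\{u:h(u)\le h(v)\}$ and $D_h(u,v)=h(u)-h(v)-\ip{\nabla h(v)}{u-v}$. We write $h\in\cS_{m,M}(X)$, where $0<m\le M$, if $X$ is convex and $h$ is $m$-strongly convex with $M$-Lipschitz gradient on $X$. Then
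\begin{equation}\label{eq:sandwich}
\frac m2\|u-v\|^2\le D_h(u,v)\le\frac M2\|u-v\|^2,\qquad u,v\in X.
\end{equation}
The lower bound defines strong convexity, and the upper bound follows by integration along the segment. By the definition of the dual norm, for $c>0$,
\begin{equation}\label{eq:min}
\min_u\Big\{\ip ru+\frac c2\|u\|^2\Big\}=\min_{t\ge0}\Big\{-t\|r\|_*+\frac c2t^2\Big\}=-\frac{\|r\|_*^2}{2c}.
\end{equation}

\section{Multilevel Optimization}\label{sec:ml}

\head{Two level optimization.}
Let $f:\R^n\to\R$ and $g:\R^N\to\R$ be differentiable. The levels are linked by a linear prolongation $P:\R^N\to\R^n$ and the restriction $R=P^\top$. Fix $\kappa,\epsilon\in(0,1)$ and $\omega\ge\|P\|$, for instance $\omega=\max\{\|R\|,\|P\|\}$ as in \cite{VEP}.

\head{Algorithm 1} (\cite{WG,HKP,VEP}). Given $y_k$, set $x_k=Ry_k$ and $r_k=R\nabla f(y_k)$.
\begin{enumerate}
\item \emph{Coarse correction.} If
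\begin{equation}\label{eq:switch}
\|r_k\|_*\ge\kappa\|\nabla f(y_k)\|_*\quad\text{and}\quad\|r_k\|_*>\epsilon,
\end{equation}
compute an exact or approximate minimizer $x_k^+$ of
\[
\psi_k(x)=g(x)+\ip{r_k-\nabla g(x_k)}{x-x_k}.
\]
Set $s_k=x_k^+-x_k$, $d_k=Ps_k$ and $y_{k+1}=y_k+\alpha_kd_k$, with $\alpha_k$ found by the line search of Section \ref{sec:rate}.
\item \emph{Fine correction.} Otherwise, obtain $y_{k+1}$ from a single-level method.
\end{enumerate}

\head{Coarse model.}
By the definition of $\psi_k$,
\begin{equation}\label{eq:model}
\psi_k(x_k+u)-\psi_k(x_k)=\ip{r_k}{u}+D_g(x_k+u,x_k).
\end{equation}
Since $R=P^\top$, the correction has the same slope on both levels:
\[
\delta_k:=-\ip{\nabla f(y_k)}{d_k}=-\ip{r_k}{s_k}.
\]
The \emph{gradient point} is $\hat x_k=x_k+u$, where $u$ attains the minimum in \eqref{eq:min} for $r=r_k$ and $c=M_g$. In the Euclidean norm, $\hat x_k=x_k-r_k/M_g$.

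\head{Coarse correction descent.}
The next inequality is all that we use about the coarse level.

\begin{lemma}\label{lem:key}
Let $g\in\cS_{m_g,M_g}(\R^N)$. If $\psi_k(x_k^+)\le\psi_k(\hat x_k)$, in particular if $x_k^+$ minimizes $\psi_k$, then
\begin{equation}\label{eq:key}
\delta_k\ge\frac{m_g}{2}\|s_k\|^2+\frac{1}{2M_g}\|r_k\|_*^2.
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:model}, use the lower bound of \eqref{eq:sandwich} at $x_k^+$, and the upper bound with \eqref{eq:min} at $\hat x_k$:
\[
-\delta_k+\frac{m_g}{2}\|s_k\|^2\le\psi_k(x_k^+)-\psi_k(x_k)\le\psi_k(\hat x_k)-\psi_k(x_k)\le-\frac{\|r_k\|_*^2}{2M_g}.\qedhere
\]
\end{proof}

\begin{remark}[Level sets]\label{rem:level}
The objectives in \cite{VEP} are twice differentiable and the constants of $g$ refer to a level set. Inequality \eqref{eq:key} holds in this setting too. Let $g\in\cS_{m_g,M_g}(X)$ be twice differentiable, where $X$ is a level set of $g$ containing $x_k$ and a minimizer $x_k^+$ of $\psi_k$. These points differ, since $r_k\ne0$. By strict convexity, the open segment between them lies in the interior of $X$. Hence $H=\int_0^1\nabla^2g(x_k+ts_k)\,dt$ satisfies
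\[
m_g\|u\|^2\le\ip{Hu}{u}\le M_g\|u\|^2,\qquad Hs_k=\nabla g(x_k^+)-\nabla g(x_k)=-r_k.
\]
So $s_k$ minimizes $\ip{r_k}{u}+\frac12\ip{Hu}{u}$ over $\R^N$, and the proof above applies to this function in place of \eqref{eq:model}.
\end{remark}

\section{Rate of Convergence}\label{sec:rate}

\head{Sufficient decrease.}
Fix $\rho_1\in(0,\frac12)$, $\beta\in(0,1)$ and an initial step size $\bar\alpha>0$. Backtracking takes for $\alpha_k$ the first of $t=\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\dots$ that satisfies the Armijo condition
\begin{equation}\label{eq:armijo}
f(y_k)-f(y_k+td_k)\ge\rho_1t\delta_k.
\end{equation}

\begin{lemma}\label{lem:step}
Let $f\in\cS_{m_f,M_f}(\cL_f(y_0))$, $y_k\in\cL_f(y_0)$ and $\delta_k>0$. Then backtracking terminates, and $\alpha_k=\bar\alpha$ or
\begin{equation}\label{eq:step}
\alpha_k\ge\frac{\beta\delta_k}{M_f\|d_k\|^2}.
\end{equation}
\end{lemma}

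\begin{proof}
By differentiability, \eqref{eq:armijo} holds for all small $t>0$. If $\alpha_k<\bar\alpha$, it fails at $\alpha_k/\beta$, so it holds with equality at some $t\in[\alpha_k,\alpha_k/\beta)$. Then $y_k+td_k\in\cL_f(y_0)$, and
\[
\tfrac12t\delta_k\le(1-\rho_1)t\delta_k=D_f(y_k+td_k,y_k)\le\tfrac12M_ft^2\|d_k\|^2.
\]
Now use $\alpha_k\ge\beta t$.
\end{proof}

\head{Coarse correction step.}
We make one assumption on each level.

\begin{assumption}\label{as:f}
$f\in\cS_{m_f,M_f}(\cL_f(y_0))$.
\end{assumption}

\begin{assumption}\label{as:g}
Every coarse correction satisfies the hypotheses of Lemma \ref{lem:key}, or those of Remark \ref{rem:level} with $X=\cL_g(Ry_0)$.
\end{assumption}

The second alternative is \cite[Assumptions 3.2 and 3.3]{VEP} for $g$, with the requirement $x_k,x_k^+\in X$ made explicit.

\begin{lemma}[Decrease in a coarse correction]\label{lem:coarse}
Under Assumptions \ref{as:f} and \ref{as:g}, a coarse correction at $y_k\in\cL_f(y_0)$ gives
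\[
f(y_k)-f(y_{k+1})\ge\rho_1\kappa^2\min\Big\{\frac{\bar\alpha}{2M_g},\ \frac{\beta m_g}{M_f\omega^2M_g}\Big\}\|\nabla f(y_k)\|_*^2.
\]
If \eqref{eq:step} holds, the first entry of the minimum can be omitted.
\end{lemma}

\head{Linear rate of convergence.}
Fine corrections are treated as in \cite{HKP,VEP}.

\begin{assumption}\label{as:fine}
For some $\Lambda_f>0$, every fine correction satisfies $f(y_k)-f(y_{k+1})\ge\Lambda_f\|\nabla f(y_k)\|_*^2$.
\end{assumption}

\begin{theorem}[Sufficient decrease]\label{thm:main}
Under Assumptions \ref{as:f}, \ref{as:g} and \ref{as:fine}, every step of Algorithm 1 satisfies
\[
f(y_k)-f(y_{k+1})\ge\Lambda\|\nabla f(y_k)\|_*^2,\qquad
\Lambda=\min\Big\{\Lambda_f,\ \frac{\rho_1\kappa^2\bar\alpha}{2M_g},\ \frac{\rho_1\beta\kappa^2}{M_f\omega^2}\,\frac{m_g}{M_g}\Big\}.
\]
The middle entry can be omitted if $\bar\alpha\ge2\beta m_g/(M_f\omega^2)$, or if all coarse corrections satisfy \eqref{eq:step}. In either case \eqref{eq:goal} holds with $\theta=m_g/M_g$.
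\end{theorem}

\begin{proof}
If $y_k\in\cL_f(y_0)$, the bound follows from Lemma \ref{lem:coarse} or Assumption \ref{as:fine}, and it gives $y_{k+1}\in\cL_f(y_0)$. Conclude by induction.
\end{proof}

\begin{corollary}\label{cor:rate}
Under the same assumptions, $f$ has a minimizer $y_*$, and
\[
f(y_k)-f(y_*)\le(1-2m_f\Lambda)^k\,[f(y_0)-f(y_*)].
\]
\end{corollary}

\begin{remark}[Comparison with \cite{VEP}]
The proof in \cite{VEP} omits the case $\alpha_k=\bar\alpha$ and uses \eqref{eq:step} at every coarse correction, which is the second case in Theorem \ref{thm:main}. It derives $\delta_k\ge m_g\|r_k\|_*^2/(2M_g^2)$ and inserts this into $\delta_k^2$ without squaring the coefficient. That is why $m_g^3/M_g^2$ appears in place of $m_g^4/(4M_g^4)$. The hypothesis $M_g^2\ge m_g^3$ of \cite[Corollary 3.7]{VEP} is not needed here.
\end{remark}

\head{Number of coarse correction steps.}
At a coarse correction we have $\epsilon<\|r_k\|_*\le\omega\|\nabla f(y_k)\|_*$, so Theorem \ref{thm:main} gives $f(y_k)-f(y_*)>\Lambda\epsilon^2/\omega^2$. By Corollary \ref{cor:rate}, this requires
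\[
k<\frac1{2m_f\Lambda}\log\frac{\omega^2[f(y_0)-f(y_*)]}{\Lambda\epsilon^2}.
\]

\section{Examples}\label{sec:ex}

One family of quadratics accounts for all three changes to the statement in \cite{VEP}. In this section, norms are Euclidean and coarse solves are exact.

\head{Data setup.}
Let $n=3$, $N=2$, $Px=(x_1,x_2,0)$ and $\omega=1$. For $L>0$ and $0<m\le M$, take
\[
f(y)=\frac L2\|y\|^2,\qquad g(x)=\frac{mx_1^2+Mx_2^2}{2},\qquad y_0=\frac{(\sqrt m,\sqrt M,0)}{L\sqrt{m+M}}.
\]
The constants $m_f=M_f=L$, $m_g=m$ and $M_g=M$ are valid globally. Fine gradient steps with step size $1/L$ have $\Lambda_f=1/(2L)$. Since $\|r_0\|=\|\nabla f(y_0)\|=1$, the first step is a coarse correction, with
\[
s_0=-\frac{(m^{-1/2},M^{-1/2})}{\sqrt{m+M}},\qquad\delta_0=\frac2{m+M},\qquad\|d_0\|^2=\frac1{mM}.
\]
Therefore, whatever the step size,
\begin{equation}\label{eq:example}
f(y_0)-f(y_1)=\frac{2\alpha_0}{m+M}-\frac{L\alpha_0^2}{2mM}\le\frac{2mM}{L(m+M)^2}.
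\end{equation}

\head{The printed constant.}
Take $L=1$, $m=10^4$, $M=10^6$, $\rho_1=\frac14$ and $\beta=\kappa^2=\frac12$. Then $M_g^2=m_g^3$, and both Theorem 3.6 and Corollary 3.7 of \cite{VEP} assert $f(y_0)-f(y_1)\ge\frac1{16}$. By \eqref{eq:example}, the decrease is less than $\frac1{50}$.

\head{Level sets.}
In the same example, replace $g$ by $g(\cdot-Ry_0)$. The correction does not change. But $\cL_g(Ry_0)$ is now a single point, on which $m_g=M_g=1$ are valid constants, and \eqref{eq:goal} fails for them with $\theta=1$. So the constants must refer to a set that also contains $x_k^+$. This issue is pointed out in \cite[Section 4.4]{CHW}.

\head{Initial step size.}
Take $m=M=1$, fix $\bar\alpha$, and let $L\to0$. The decrease \eqref{eq:example} is at most $\bar\alpha$, while the right side of \eqref{eq:goal} tends to infinity for every fixed $\theta>0$. So a bound valid for all initial step sizes must involve $\bar\alpha$.

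\head{The best constant.}
The following variant of Lemma \ref{lem:coarse} uses the Kantorovich inequality. It shows that $m_g/M_g$ is optimal up to a factor of four, and it covers the remaining cases in which the printed constant is correct.

\begin{proposition}
Fix $0<m_g\le M_g$. Inequality \eqref{eq:goal} holds for all instances of Theorem \ref{thm:main} with Euclidean norms, twice differentiable $g$, exact coarse solves and step sizes satisfying \eqref{eq:step} if and only if
\[
\theta\le\theta_*:=\frac{4m_gM_g}{(m_g+M_g)^2}.
\]
In particular, $\theta=m_g^3/M_g^2$ is valid exactly when $m_g^2(m_g+M_g)^2\le4M_g^3$.
\end{proposition}

\begin{proof}
Remark \ref{rem:level} applies, with a sufficiently large level set if the constants are global. The matrix $(H-m_gI)(M_gI-H)$ is positive semidefinite. Evaluating its quadratic form at $s_k$ gives
\[
(m_g+M_g)\delta_k\ge m_gM_g\|s_k\|^2+\|r_k\|^2,
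\]
and hence $\delta_k^2\ge\theta_*\|s_k\|^2\|r_k\|^2$. Using this in place of \eqref{eq:angle} below proves \eqref{eq:goal} with $\theta=\theta_*$.

Conversely, let $\theta>\theta_*$ and take the data above with $L=1$. Choose $\rho_1,\beta,\kappa$ with $\rho_1\beta\kappa^2\theta\ge\theta_*/2$. Choose $\bar\alpha$ so large that it is rejected, and so that no trial step attains equality in \eqref{eq:example}. Then \eqref{eq:step} holds, and the decrease is less than $\theta_*/2\le\min\{\frac12,\rho_1\beta\kappa^2\theta\}$. Thus \eqref{eq:goal} fails.
\end{proof}

\section{Conclusion}

The coarse level enters the convergence proof only through \eqref{eq:key}, which follows from one comparison of model values. Together with the usual Armijo bound, it gives the corrected theorem of \cite{VEP} with the optimal order in the coarse condition number. When the constants of $g$ are global, the same guarantee holds for every coarse solver that does at least as well as one gradient step.

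\begin{thebibliography}{10}

\bibitem{CHW} L.~Chen, X.~Hu, and S.~M. Wise. Convergence analysis of the fast subspace descent method for convex optimization problems. \emph{Math. Comp.}, 89, 2020. Numbering as in arXiv:1810.04116.

\bibitem{EP} Y.~Elshiaty and S.~Petra. Multilevel Bregman proximal gradient descent. arXiv:2506.03950, 2025.

\bibitem{EPPSV} Y.~Elshiaty, S.~Petra, J.~P\"uschel, T.~Stykel, and F.-J. Vanmaele. Riemannian multilevel optimization with application to constrained energy minimization problems. arXiv:2607.09517, 2026.

\bibitem{HKP} C.~P. Ho, M.~Ko\v{c}vara, and P.~Parpas. Newton-type multilevel optimization method. \emph{Optim. Methods Softw.}, 37(1):45--78, 2022. Numbering as in arXiv:1911.11366.

\bibitem{LW} C.-P. Lee and S.~J. Wright. Inexact successive quadratic approximation for regularized optimization. \emph{Comput. Optim. Appl.}, 72, 2019. arXiv:1803.01298.

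\bibitem{Nash} S.~G. Nash. A multigrid approach to discretized optimization problems. \emph{Optim. Methods Softw.}, 14(1--2):99--116, 2000.

\bibitem{NW} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{Polyak} B.~T. Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3(4):643--653, 1963.

\bibitem{VEP} F.~Vanmaele, Y.~Elshiaty, and S.~Petra. Multilevel optimization: Geometric coarse models and convergence analysis. arXiv:2505.11104, 2025. All numbering and comments refer to this preprint version.

\bibitem{WG} Z.~Wen and D.~Goldfarb. A line search multigrid method for large-scale nonlinear optimization. \emph{SIAM J. Optim.}, 20(3):1478--1503, 2010.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:coarse}}
Since $r_k\ne0$, inequality \eqref{eq:key} gives $\delta_k>0$, so Lemma \ref{lem:step} applies. By \eqref{eq:armijo}, the decrease is at least $\rho_1\alpha_k\delta_k$. If $\alpha_k=\bar\alpha$, then \eqref{eq:key} gives $\alpha_k\delta_k\ge\bar\alpha\|r_k\|_*^2/(2M_g)$. If \eqref{eq:step} holds, apply $(a+b)^2\ge4ab$ to \eqref{eq:key} to get
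\begin{equation}\label{eq:angle}
\delta_k^2\ge\frac{m_g}{M_g}\|s_k\|^2\|r_k\|_*^2.\tag{A.1}
\end{equation}
As $\|d_k\|\le\omega\|s_k\|$, it follows that
\[
\alpha_k\delta_k\ge\frac{\beta\delta_k^2}{M_f\omega^2\|s_k\|^2}\ge\frac{\beta m_g}{M_f\omega^2M_g}\|r_k\|_*^2.
\]
In both cases \eqref{eq:switch} finishes the proof. \qed

\subsection*{Proof of Corollary \ref{cor:rate}}
The set $\cL_f(y_0)$ is closed, and bounded by \eqref{eq:sandwich}, so $y_*$ exists. Put $e_k=f(y_k)-f(y_*)$. By \eqref{eq:sandwich} and \eqref{eq:min},
\[
-e_k\ge\ip{\nabla f(y_k)}{y_*-y_k}+\frac{m_f}2\|y_*-y_k\|^2\ge-\frac{\|\nabla f(y_k)\|_*^2}{2m_f}.
\]
Theorem \ref{thm:main} now gives $0\le e_{k+1}\le(1-2m_f\Lambda)e_k$. If $e_0=0$, all $e_k$ vanish. Otherwise the case $k=0$ shows that $1-2m_f\Lambda\ge0$, and the claim follows by iteration. \qed

\end{document}
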